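\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}
\def\mS{{\mathbb S}}\def\mB{{\mathbb B}}
\def\cX{{\mathcal X}}\def\cY{{\mathcal Y}}\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}\def\cS{{\mathcal S}}\def\cT{{\mathcal T}}\def\cN{{\mathcal N}}
\def\bp{{\bf p}}\def\bq{{\bf q}}\def\bc{{\bf c}}\def\bt{{\bf t}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Lipschitz algorithms on arbitrary sets -- an algorithmic random duality view}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Stojnic \cite{Sto25} proposed that \emph{fully lifted random duality theory} (fl RDT) locates algorithmic thresholds once its $\bc$ sequence is allowed to be unordered, and suggested that this is generic. Since fl RDT is formulated for arbitrary sets, we ask what the algorithmic threshold of an arbitrary set is. We consider minimizing any Lipschitz function of $(x,Gx)$ over any compact subset of the unit sphere, where $G$ is an $m\times n$ Gaussian matrix and $m/n\to\alpha$. We introduce a hierarchy of matrix-free random duals whose first level is Gordon's, and prove the following. \textbf{\emph{(i)}} Every level bounds every algorithm with Lipschitz constant $n^{o(1)}$. Level $K$ is attained within $O(K^{-1/2})$ by $K$ rounds of matrix--vector products, if computation between rounds is unrestricted. The limit of the hierarchy is exactly the best value of Lipschitz and bounded-round algorithms taken together. \textbf{\emph{(ii)}} For min--max objectives, every stationary point of the fl RDT functional with a bounded nonnegative $\bc$, in any order, bounds this value. \textbf{\emph{(iii)}} These bounds are not tight in general. We give a set with a computational gap for both classes of algorithms that no such stationary point detects.

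\vspace*{0.2in}\noindent{\bf Index Terms: Random duality theory; Lipschitz algorithms; Perceptrons; Algorithmic threshold}.

\section{Introduction}

A perceptron stores its patterns if some admissible weight vector $x\in\cX$ has acceptable margins $Gx$. For the asymmetric binary perceptron (ABP), $\cX$ is the cube and the margins must be nonnegative. Its storage capacity is $\alpha\approx0.8331$ \cite{KM89}, and known fast algorithms stop earlier. In \cite{Sto25} the order constraint on the fl RDT sequence $\bc$ is removed. Lifting levels three, four and five then give $0.7843$, $0.7777$ and $0.7764$, and the limit is proposed as the algorithmic threshold. That paper points out that its recipe uses nothing specific to ABP, and it expects a general principle behind it.

This suggests a question. The fl RDT functional makes sense for every set $\cX$. \emph{Does every set also have an algorithmic random dual, and is that dual the unordered functional?} For the two classes of algorithms considered below, the answer to the first part is yes. The unordered functional turns out to be always a valid bound and sometimes a loose one.

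\subsection{Analytical difficulties}

Random duality rests on Gordon's comparison \cite{Gor85,Gor88}, which replaces a Gaussian matrix by two Gaussian vectors. It holds for all sets and is tight under convexity \cite{Sto13,TOH15}. Without convexity it can be far off, and for ABP it gives $4/\pi$. The lifted functionals of \cite{Sto23} are designed to remove this loss without giving up general sets.

\subsection{Algorithmic difficulties}

The theory of algorithmic thresholds is much less general. The exact results we know of follow an algorithm through a small summary of its state, such as a few norms or the empirical distribution of its coordinates. This works for spheres and cubes with coordinatewise objectives. It does not apply when the weights are codewords or orthogonal matrices, when the patterns have a general covariance, or when the loss couples the patterns.

\subsection{Relevant prior work}

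The overlap gap property \cite{Gam21} obstructs stable algorithms, and its branching version gives exact Lipschitz thresholds in mean field spin glasses \cite{HS25,HS23}. The matching algorithms are incremental \cite{Sub21,Mon19,AMS21}. Non-monotone Parisi functionals entered this subject in \cite{AMS21}. For perceptrons, Montanari and Zhou \cite{MZ24} analyze message passing on the sphere. Huang, Sellke and Sun \cite{HSS26} characterize the empirical laws of $Gx$ that dimension-free Lipschitz algorithms attain on the sphere and on the cube. Random polynomial equations are treated in \cite{MS26}.

Zhang and Sun \cite{ZS26} recast the zero-margin ABP problem as a family of scalar remaining-variance inequalities, and attain them by delayed alternating matrix products. They place the Lipschitz threshold between $0.76240$ and $0.76243$, below the values of \cite{Sto25}. The papers \cite{HSS26,ZS26} are the closest to ours.

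\subsection{Our contributions}

Theorem \ref{thm:main} gives an algorithmic random dual for Gaussian $G$, every compact $\cX$ on the sphere and every Lipschitz objective. Its main part is the bound on Lipschitz algorithms. This takes the hardness theory of \cite{HSS26,ZS26} from spheres and cubes to all sets, from coordinatewise losses to all Lipschitz functions of $(x,Gx)$, and from bounded Lipschitz constants to $n^{o(1)}$. It implies that, for any Lipschitz algorithm with outputs near the sphere, a few matrix--vector products approximately reproduce the whole joint law of $(x,Gx)$ (Corollary \ref{cor:law}). We count products only and make no claim about running time.

Theorem \ref{thm:valid} shows that, for min--max objectives and bounded $\bc$, the recipe of \cite{Sto25} gives a valid algorithmic bound on every set. Theorem \ref{thm:gap} shows that the recipe can miss a computational gap.

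Several ingredients are borrowed. The gradual revelation of $G$ is from \cite{HSS26}, and uniform concentration over many orthogonal increments is from \cite{Sub24,HS23}. Our dual is a high-dimensional form of the remaining-variance inequalities of \cite{ZS26}, and its implementation follows their delayed products. The new step is a backward induction over full high-dimensional states, with Gordon's inequality applied to each increment. It needs no scalar limit and no spectral computation, which is why the set can be arbitrary.

\section{Mathematical preliminaries}

Throughout, $m/n\to\alpha\in(0,\infty)$. A \emph{Gaussian} vector or matrix has independent $N(0,1/n)$ entries, and $G\in\mR^{m\times n}$ is Gaussian. We write $\mS^n$ for the unit sphere of $\mR^n$, $\mB^n=\{\pm1/\sqrt n\}^n$, and $P_E$ for the orthogonal projection on $E$. We study
\begin{equation}\label{eq:prob}
\min_{x\in\cX}L(x,Gx).
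\end{equation}
Here $\cX\subseteq\mS^n$ is nonempty and compact, $L(0,0)$ is bounded in $n$, and
\[
|L(x,z)-L(x',z')|\le\|x-x'\|+\|z-z'\|.
\]
Both $\cX$ and $L$ are deterministic and otherwise depend on $n$ arbitrarily. The min--max objectives of fl RDT are
\begin{equation}\label{eq:minmax}
L(x,z)=L(z)=\max_{y\in\cY}\big(y^Tz+f(y)\big),
\end{equation}
with $\cY\subseteq\mS^m$ compact and $f$ continuous and uniformly bounded. ABP with margin $\kappa$ has $\cX=\mB^n$, $\cY=\{y\in\mS^m:y\le0\}$ and $f(y)=-\kappa y^T{\bf1}/\sqrt n$.

\subsection{Algorithmic value}

A \emph{Lipschitz algorithm} is a sequence of maps $\cA(G,\omega)\in\mR^n$, with an independent seed $\omega$, such that
\[
\|\cA(G,\omega)-\cA(G',\omega)\|\le\Lambda\|G-G'\|_F,\qquad 1\le\Lambda=n^{o(1)}.
\]
It may read all of $G$ and need not be efficient. A \emph{$T$-round algorithm} submits a pair $(e,f)$ in each of $T$ rounds and receives $(Ge,G^Tf)$. Its queries and its output are arbitrary Borel functions of its seed and the earlier answers. Here $T$ does not grow with $n$.

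An algorithm \emph{reaches} $\xi$ if, along an infinite set of $n$ and with probability bounded away from zero, its output is within $o(1)$ of some $x\in\cX$ with $L(x,Gx)\le\xi+o(1)$. By a diagonal argument, this covers the usual convention in which $\Lambda$ is a constant depending on the accuracy. Let $\xi_{\rm Lip}$ be the infimum of the levels reached by Lipschitz algorithms. Let $\xi_{\rm alg}$ be the infimum of the levels reached by Lipschitz algorithms or by $T$-round algorithms for some $T$. We pass to subsequences freely. Since $\cX$ and $L$ are arbitrary sequences, all results also apply within any prescribed subsequence.

\subsection{Algorithmic random dual}

Let $g_1,\dots,g_K\in\mR^m$ and $h_1,\dots,h_K\in\mR^n$ be independent Gaussian vectors. A $K$-step \emph{strategy} consists of $x_k\in\mR^n$ and $v_k\in\mR^m$, $1\le k\le K$, which are Borel functions of $(g_j,h_j)_{j\le k}$ and of an independent seed. We put $x_0=0$, $v_0=0$, $x=x_K$, $v=v_K$, and require $x\in\cX$. For $a,b\in\mR^K$ let
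\[
A_k=\sum_{j>k}a_j^2,\qquad B_k=\sum_{j>k}b_j^2,
\]
and consider the conditions
\begin{align}
&\textstyle\sum_k(h_k^Tx-b_k)^2=0,\tag{P1}\\
&\|x-x_k\|^2\le A_k\qquad(0\le k<K),\tag{P2}\\
&\|v-v_k\|^2\le B_k\qquad(0\le k<K),\tag{P3}\\
&\textstyle L\big(x,\sum_ka_kg_k+v\big)\le\xi.\tag{P4}
\end{align}

\begin{definition}
A \emph{$K$-step plan at level $\xi$} consists of fixed $a,b\in\mR_+^K$ with $\|a\|=1$ and $\max_k(a_k^2+b_k^2)\le2/K$, and of strategies that satisfy (P1)--(P4) up to $o_{\mP}(1)$ along an infinite set of $n$. The \emph{level $K$ algorithmic random dual} $\xi_K$ is the infimum of such $\xi$.
\end{definition}

For $K=1$ one minimizes $L(x,g+v)$ subject to $\|v\|\le h^Tx$, which is Gordon's auxiliary problem. For zero-margin ABP, $\xi_1=(\sqrt{\alpha/2}-\sqrt{2/\pi})_+$, and one recovers the first lifting level $4/\pi$. On higher levels the Gaussian vectors arrive in pieces, and the final pair $(x,v)$ must be predictable along the way.

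\subsection{Technical preliminaries}

For a $\lambda$-Lipschitz function $F$ of a Gaussian vector, each tail of $F-\mE F$ at distance $t$ has probability at most $\exp(-nt^2/2\lambda^2)$. We use Gordon's inequality \cite{Gor85} in the following form. Let $u\in\mR^n$, $w\in\mR^d$ and $\phi\in\mR$ depend continuously on a point $\mu$ of a compact set, with $\|u\|\le1$. For independent Gaussian $W\in\mR^{d\times n}$, $g\in\mR^d$ and $h\in\mR^n$,
\begin{equation}\label{eq:gordon}
\mE\min_\mu\big[\|Wu-w\|+\phi\big]\ge\mE\min_\mu\Big[\big(\big\|w-\|u\|g\big\|-h^Tu\big)_++\phi\Big]-n^{-1/2}.
\end{equation}
This is the min--max comparison of $y^TWu+\|y\|\|u\|N(0,1/n)$ with $\|u\|g^Ty-\|y\|h^Tu$ over $\|y\|\le1$.

\begin{lemma}\label{lem:steer}
Let $\zeta$ be a Gaussian vector and let $\mP(\zeta\in\Omega)=e^{-o(n)}$. There is a Borel map $\Theta$, whose $i$-th coordinate depends only on the first $i$ coordinates, such that $\Theta(\zeta)\in\Omega$ almost surely and $\mE\|\Theta(\zeta)-\zeta\|^2\to0$.
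\end{lemma}
\begin{proof}
Take the increasing triangular map from the law of $\zeta$ to its law given $\Omega$. Talagrand's transportation inequality holds for this map \cite{Tal96,BKM05}. It bounds the cost by $-\frac2n\log\mP(\zeta\in\Omega)$.
\end{proof}

We apply this to $\zeta=(g_1,h_1,\dots,g_K,h_K)$ and call it \emph{steering into $\Omega$}. A strategy evaluated at $\Theta(\zeta)$ is again a strategy. If (P1)--(P4) hold up to $o(1)$ on $\Omega$, the new strategy satisfies them up to $o_{\mP}(1)$.

\begin{lemma}\label{lem:coarse}
Suppose that, along an infinite set of $n$, we have $N=N_n$, deterministic $a,b\in\mR^N$ with
\[
\|a\|\to1,\qquad\|b\|\le1+o(1),\qquad\max_k(a_k^2+b_k^2)\to0,
\]
and $N$-step strategies. Suppose that (P1)--(P4) hold up to $o(1)$, uniformly in $k$, with probability $e^{-o(n)}$. Then $\xi_K\le\xi$ for every $K$.
\end{lemma}
\begin{proof}
Split the steps into $K$ consecutive nonempty groups, each with $\sum(a_j^2+b_j^2)\le2/K+o(1)$. With sums taken over group $i$, put
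\[
a_i'=\Big(\sum a_j^2\Big)^{1/2},\quad g_i'=\frac1{a_i'}\sum a_jg_j,\qquad b_i'=\Big(\sum b_j^2\Big)^{1/2},\quad h_i'=\frac1{b_i'}\sum b_jh_j.
\]
If a denominator vanishes, take any one vector of the group instead. The components orthogonal to these combinations are independent of $(g',h')$, so we add them to the seed. Keep the predictors at the ends of the groups. Conditions (P2)--(P4) are unchanged, and (P1) survives by Cauchy--Schwarz. Fix a seed for which the probability is still $e^{-o(n)}$, steer into the event, and take a subsequence on which $a'$ and $b'$ converge.
\end{proof}

The next lemma is the usual Gaussian conditioning argument \cite{Bol14,BM11}. We may assume that the queries $e_1,e_2,\dots$ are orthonormal, and likewise $f_1,f_2,\dots$.

\begin{lemma}\label{lem:innov}
In round $j$, using fresh private noise, a $T$-round algorithm can compute independent Gaussian vectors $\hat g_j,\hat h_j$ that are independent of its seed and of the past. The seed and $(\hat g_i,\hat h_i)_{i\le j}$ determine the first $j$ answers. Uniformly over unit vectors $x\in\spn(e_1,\dots,e_T)$,
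\begin{equation}\label{eq:innov}
Gx=\sum_j(e_j^Tx)\hat g_j+\sum_j(\hat h_j^Tx)f_j+o_{\mP}(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $E_j=\spn(e_{\le j})$ and $F_j=\spn(f_{\le j})$. Given the past, $P_{F_{j-1}^\perp}GP_{E_{j-1}^\perp}$ is a fresh Gaussian block. Let $\hat g_j$ be $P_{F_{j-1}^\perp}Ge_j$ plus fresh Gaussian noise in $F_{j-1}$. Let $\hat h_j$ be $P_{E_j^\perp}G^Tf_j$ plus fresh Gaussian noise in $E_j$. These read disjoint parts of the block, and
\[
Ge_j=P_{F_{j-1}^\perp}\hat g_j+\sum_{i<j}(\hat h_i^Te_j)f_i,\qquad G^Tf_j=P_{E_j^\perp}\hat h_j+\sum_{i\le j}(f_j^TGe_i)e_i.
\]
By independence, $P_{F_{j-1}}\hat g_j$ and $\hat h_i^Te_j$ for $i\ge j$ are $o_{\mP}(1)$. This gives (\ref{eq:innov}).
\end{proof}

\begin{lemma}\label{lem:delay}
Let $a,\hat a\in\mR_+^K$ have tail sums $\hat A_k\le A_k$ for all $k\ge0$, and let $\max_ka_k^2\le\tau$. There is a strictly lower triangular matrix $R$ with
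\[
\|R\|_{op}\le1,\qquad\|R^Ta-\hat a\|^2\le\tau,\qquad a^TR\hat a\ge\|\hat a\|^2-\tau.
\]
\end{lemma}
\begin{proof}
Let $J_k=[-A_{k-1},-A_k)$ and $I_j=[\tau-\hat A_{j-1},\tau-\hat A_j)$. Put $R_{kj}=|J_k\cap I_j|/(a_k\hat a_j)$, with $0/0=0$. The entries are inner products between two orthonormal systems in $L^2(\mR)$, so $\|R\|_{op}\le1$. For $j\ge k$, the left end of $I_j$ is at least $\tau-A_{k-1}\ge-A_k$, so $R_{kj}=0$. Since $I_j\subseteq[-A_0,\tau)$,
\[
\hat a_j-(R^Ta)_j=|I_j\cap[0,\tau)|/\hat a_j.
\]
The numerators are at most $\hat a_j^2$ and sum to at most $\tau$. Both remaining bounds follow.
\end{proof}

\section{Algorithmic random duality}

\begin{theorem}\label{thm:main}
Consider (\ref{eq:prob}) with Gaussian $G$, $m/n\to\alpha$, any compact $\cX\subseteq\mS^n$ and any Lipschitz $L$ as above. Put $C_\alpha=\sqrt2+2\sqrt\alpha$. For every $K\ge1$:
\begin{enumerate}
\item[(a)] if a Lipschitz algorithm reaches $\xi$, then $\xi_K\le\xi$;
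\item[(b)] if a $T$-round algorithm reaches $\xi$, then $\xi_K\le\xi$;
\item[(c)] if $\xi>\xi_K$, then a $K$-round algorithm reaches $\xi+C_\alpha/\sqrt K$, with success probability tending to one.
\end{enumerate}
Consequently,
\[
\xi_K\le\xi_{\rm alg}\le\xi_K+\frac{C_\alpha}{\sqrt K},\qquad\xi_{\rm alg}=\lim_{K\to\infty}\xi_K.
\]
\end{theorem}

The three parts are proved in Sections \ref{sec:lip}, \ref{sec:round} and \ref{sec:impl}.

\subsection{Lipschitz algorithms}\label{sec:lip}

Let $\cA$ reach $\xi$. Fix a seed with at least the average success probability, and project the output on the unit ball. Set
\[
N=\lceil\Lambda^2\log n\rceil,\quad\delta=\frac2{\sqrt{\log n}},\quad\eta=N^{-10},\quad\ell=N^{30},\quad M=2+\sqrt\alpha.
\]
An event is \emph{negligible} if its probability is at most $\exp(-n^{1-o(1)})$, uniformly in the indices involved. It is negligible that a Gaussian $m\times n$ matrix has operator norm above $M$. Constants in $O(\cdot)$ depend only on $\alpha$.

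By concentration, outside a negligible event $G$ is within Frobenius distance $\eta$ of a matrix on which $\cA$ succeeds. Since $\Lambda\eta\to0$, there are $\epsilon_n\to0$ such that, outside a negligible event,
\begin{equation}\label{eq:target}
\dist\big((\cA(G),G\cA(G)),\cT\big)\le\epsilon_n,\qquad\cT=\{(x,z):x\in\cX,\ L(x,z)\le\xi+\epsilon_n\}.
\end{equation}

\subsubsection{Revealing the matrix}

Let $G_1,\dots,G_N$ be independent Gaussian matrices, $\bar G_k=k^{-1/2}\sum_{j\le k}G_j$, and $G=\bar G_N$. Let $\bar G_0$ be one more independent Gaussian matrix, and let $\cF_k=\sigma(\bar G_0,G_1,\dots,G_k)$. Put
\[
X_k=\mE[\cA(G)\mid\cF_k],\qquad\Delta_k=X_k-X_{k-1},\qquad Z_k=\sqrt{k/N}\,\bar G_kX_k.
\]
Then $(X_0,Z_0)=(\mE\cA,0)$ is deterministic, $(X_N,Z_N)=(\cA,G\cA)$, and
\begin{equation}\label{eq:Z}
Z_k=Z_{k-1}+\sqrt{\tfrac{k-1}N}\,\bar G_{k-1}\Delta_k+\tfrac1{\sqrt N}G_k\Delta_k+\tfrac1{\sqrt N}G_kX_{k-1}.
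\end{equation}
Given $\cF_{k-1}$, the increment $\Delta_k$ is a centered $(\delta/2)$-Lipschitz function of $G_k$. The Poincar\'e inequality in each coordinate gives $\mE[\|\Delta_k\|^2\mid\cF_{k-1}]\le\delta^2/4$. Let $e$ be any vector of norm at most $M$ that is conditionally independent of $G_k$. By concentration, outside a negligible event,
\begin{equation}\label{eq:flat}
\|\Delta_k\|\le\delta,\qquad|e^T\Delta_k|\le1/\ell.
\end{equation}

\subsubsection{Backward pass}

Let $\cN$ be an $\eta$-net of $\{(x,z):\|x\|\le1,\ \|z\|\le M\}$, contained in that set, with $\log|\cN|=O(n\log N)$. Its points are \emph{states}, and $\pi$ denotes a nearest state. For a state $\sigma=(x,z)$, fix a unit vector $\hat x$ with $x=\|x\|\hat x$. A \emph{probe} for $\sigma$ is a pair of subspaces $E\subseteq\mR^n$ and $F\subseteq\mR^m$, each of dimension at most $2N$, with $\hat x\in E$.

We define sets $\cS_k\subseteq\cN$ backward in $k$. Let $\cS_N$ consist of the states within $\epsilon_n+\eta$ of $\cT$. Given $\cS_k$, a state $\sigma=(x,z)$ and a probe, call $\mu=(u,w,\gamma)$, with $w=(w',w'')\in\mR^{2m}$ and $\gamma\in\mR^m$, a \emph{move} if
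\[
\|u\|\le\delta,\qquad\|w'\|,\|w''\|,\|\gamma\|\le M,\qquad\|P_Eu\|\le\eta,\qquad\|P_Fw'\|\le\eta,
\]
and if the point
\begin{equation}\label{eq:succ}
\Big(x+u,\ z+\sqrt{\tfrac{k-1}N}\,w'+\tfrac1{\sqrt N}w''+\tfrac{\|x\|}{\sqrt N}\gamma\Big)
\end{equation}
is within $3\eta$ of $\cS_k$. The moves form a compact set. For independent Gaussian $\bar g=(g',g'')\in\mR^{2m}$, $g^\circ\in\mR^m$ and $h\in\mR^n$, the \emph{defect} of a move is
\[
d(\mu)=\big(\big\|w-\|u\|\bar g\big\|-h^Tu\big)_++\|\gamma-g^\circ\|.
\]
Let $\cS_{k-1}$ consist of the states for which $\mE\min_\mu d(\mu)\le3M\eta$ under every probe, where $\min\emptyset=\infty$. All these sets are deterministic.

\begin{lemma}\label{lem:back}
For large $n$, $\pi(X_0,Z_0)\in\cS_0$.
\end{lemma}
\begin{proof}
Let $\nu_k=\mP(\pi(X_k,Z_k)\notin\cS_k)$. By (\ref{eq:target}), $\nu_N\le\exp(-n^{1-o(1)})$. We show that
\begin{equation}\label{eq:rec}
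\nu_{k-1}\le\ell\nu_k+\exp(-n^{1-o(1)}).
\end{equation}
As $\ell^N=\exp(n^{o(1)})$, this gives $\nu_0\to0$. Since $\nu_0\in\{0,1\}$, the lemma follows.

\emph{One move.} For each $\sigma=(x,z)\notin\cS_{k-1}$, fix a probe with $\mE\min d>3M\eta$. Moves from $\sigma$ now refer to this probe. For independent Gaussian matrices $\bar G,G'$ put
\[
D(\mu;\bar G,G')=\|(\bar Gu,G'u)-w\|+\|\gamma-G'\hat x\|.
\]
In the first term, replace $G'$ by $G'+(\tilde g-G'\hat x)\hat x^T$, with $\tilde g$ a fresh Gaussian vector. This matrix is Gaussian and independent of $G'\hat x$. Since $|\hat x^Tu|\le\eta$, the expected minimum changes by at most $2M\eta$. Applying (\ref{eq:gordon}) conditionally on $G'\hat x$ gives
\begin{equation}\label{eq:onemove}
\mE\min_\mu D(\mu;\bar G,G')\ge3M\eta-2M\eta-n^{-1/2}\ge\eta.
\end{equation}

\emph{Many orthogonal moves.} Let $G^1,\dots,G^\ell$ be independent copies of $G_k$, independent of $\cF_{k-1}$. Define
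\[
V_\sigma=\min\frac1\ell\sum_{i=1}^\ell D(\mu_i;\bar G_{k-1},G^i),
\]
where the minimum is over $\ell$-tuples of moves with $|u_i^Tu_j|\le1/\ell$ for $i\ne j$. If there is no such tuple, $V_\sigma=\infty$. Otherwise $\mE V_\sigma\ge\eta$ by (\ref{eq:onemove}).

Each tuple has $\|[u_1,\dots,u_\ell]\|_{op}^2\le2$. So $V_\sigma$ is $\sqrt{2/\ell}$-Lipschitz in $\bar G_{k-1}$. It is also $(2/\sqrt\ell)$-Lipschitz in $(G^1,\dots,G^\ell)$. Hence
\[
\mP(V_\sigma=0)\le\exp(-n\eta^2\ell/12)=\exp(-nN^{10}/12).
\]
By a union bound over $\cN$, outside a negligible event $V_\sigma>0$ for all $\sigma\notin\cS_{k-1}$.

\emph{The moves of the algorithm.} Let $\sigma=(x,z)=\pi(X_{k-1},Z_{k-1})$, and suppose $\sigma\notin\cS_{k-1}$. This state and its probe are $\cF_{k-1}$-measurable. Let $\Delta^i$ and $(X^i,Z^i)$ be the increment and the position obtained with $G^i$ in place of $G_k$. Put
\[
\mu_i=\big(\Delta^i,\ (\bar G_{k-1}\Delta^i,G^i\Delta^i),\ G^i\hat x\big).
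\]
Apply (\ref{eq:flat}) with $e$ running over an orthonormal basis of $E$, over $\bar G_{k-1}^T$ times an orthonormal basis of $F$, and over the other increments. Outside a negligible event, the $\mu_i$ then satisfy all the norm, probe and orthogonality conditions.

By (\ref{eq:Z}), the point (\ref{eq:succ}) for $\mu_i$ is within $\eta+M\eta/\sqrt N\le2\eta$ of $(X^i,Z^i)$. Except with probability $\ell\nu_k$, all the states $\pi(X^i,Z^i)$ lie in $\cS_k$. In that case the $\mu_i$ are moves with $D=0$, so $V_\sigma=0$. That event is negligible, which proves (\ref{eq:rec}).
\end{proof}

\subsubsection{Forward pass}

We now discard the matrices and walk through the sets $\cS_k$. Start at $(\bar x_0,\bar z_0)=\pi(X_0,Z_0)\in\cS_0$, with $v_0=0$. At step $k$ use the probe
\[
E_k=\spn(h_1,\dots,h_{k-1},\hat x_0,\dots,\hat x_{k-1}),\qquad F_k=\spn(v_1,\dots,v_{k-1}),
\]
where $\hat x_j$ is the direction of $\bar x_j$. Draw fresh $(\bar g_k,g_k^\circ,h_k)$ and choose a move $(u_k,w_k,\gamma_k)$ of least defect. The choice can be made Borel, because the set of moves is compact and has closed graph in the probe. Let $(\bar x_k,\bar z_k)\in\cS_k$ be nearest to (\ref{eq:succ}). Put
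\begin{gather*}
r_k=(r_k',r_k'')=w_k-\|u_k\|\bar g_k,\qquad v_k=v_{k-1}+\sqrt{\tfrac{k-1}N}\,r_k'+\tfrac1{\sqrt N}r_k'',\\
b_k=h_k^Tu_k,\qquad a_k^2=\tfrac kN\|u_k\|^2+\tfrac1N\|\bar x_{k-1}\|^2.
\end{gather*}

By Markov's inequality, all $N$ defects are at most $N^{-5}$ with probability $1-O(N^{-4})$. With probability tending to one we also have, for all $k$,
\[
|h_k^T\bar x_{k-1}|\le\eta,\qquad\|P_{F_k}g_k'\|\le\eta,\qquad\|[h_1,\dots,h_N]\|_{op}\le1+o(1),
\]
and all the Gaussian vectors have norm $O(1)$. We check the four conditions on this event. Note first that $\max_k(a_k^2+b_k^2)=O(\delta^2+1/N)\to0$.

\emph{(P1).} We have $\bar x_j=\bar x_{j-1}+u_j+O(\eta)$, and the probes give $h_k^Tu_j=O(\eta)$ for $j>k$. Hence $h_k^T\bar x_N=b_k+O(N\eta)$. In particular $\|b\|\le1+o(1)$.

\emph{(P2).} The probes also give $\bar x_k^Tu_j=O(\eta)$ for $j>k$. So $\|u_k\|^2=\|\bar x_k\|^2-\|\bar x_{k-1}\|^2+O(\eta)$, and the sum defining $A_k$ telescopes:
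\[
A_k=\|\bar x_N\|^2-\tfrac kN\|\bar x_k\|^2+O(N\eta),\qquad\|\bar x_N-\bar x_k\|^2=\|\bar x_N\|^2-\|\bar x_k\|^2+O(N\eta).
\]
Since the final state is in $\cS_N$, we have $\|\bar x_N\|\to1$ and thus $\|a\|\to1$.

\emph{(P3).} The defect bound gives $\|r_j\|^2\le b_j^2+O(N^{-5})$. For $j>k$ we have $\|P_{F_j}r_j'\|\le2\eta$ and $\|v_{j-1}-v_k\|=O(N)$. For $j\ge2$, apply the inequality $\|s+t\|^2/j\le\|s\|^2/(j-1)+\|t\|^2$ with $t=r_j''/\sqrt N$. This gives
\[
\frac{\|v_j-v_k\|^2}j\le\frac{\|v_{j-1}-v_k\|^2}{j-1}+\frac{\|r_j\|^2}N+O(N\eta).
\]
For $j=1$ the same holds without the first term on the right. Summing over $j>k$ yields $\|v_N-v_k\|^2\le B_k+O(N^{-4})$.

\emph{(P4).} Summing (\ref{eq:succ}) gives
\begin{equation}\label{eq:zN}
\bar z_N=\sum_k\Big[\sqrt{\tfrac{k-1}N}\|u_k\|g_k'+\tfrac{\|u_k\|}{\sqrt N}g_k''+\tfrac{\|\bar x_{k-1}\|}{\sqrt N}g_k^\circ\Big]+v_N+O(N^{-4}),
\end{equation}
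and $(\bar x_N,\bar z_N)$ is within $o(1)$ of a point $(x,z)\in\cT$.

It remains to make the coefficients deterministic. On a subevent of probability $\exp(-O(N\log N))=e^{-o(n)}$, the $3N$ numbers $\|u_k\|,\|\bar x_{k-1}\|,b_k$ are within $\eta$ of deterministic values. Define $a$ and $b$ by these values. The $k$-th bracket in (\ref{eq:zN}) becomes $a_kg_k+O(\eta)$, where $g_k$ is a fixed unit combination of $g_k',g_k'',g_k^\circ$. Put the two orthogonal combinations into the seed.

Take $x_k=\bar x_k$ for $0<k<N$, and $x_N=x$. Replacing $\bar x_N$ by $x$ costs $o(1)$ in (P2) and (P4). It costs $o(1)$ in (P1) as well, by the bound on $\|[h_1,\dots,h_N]\|_{op}$. Lemma \ref{lem:coarse} now gives $\xi_K\le\xi$, which is Theorem \ref{thm:main}(a).\qed

\subsection{Bounded-round algorithms}\label{sec:round}

Replace the output by a nearest point $x\in\cX$, and add one round so that $x\in\spn(e_j)$. With probability $n^{-O(T)}$, the algorithm succeeds, the $o_{\mP}(1)$ terms in this paragraph are $o(1)$, and the numbers $e_j^Tx$ and $\hat h_j^Tx$ are within $1/n$ of deterministic $a_j$ and $b_j$. Then $\|a\|\to1$ and $\|b\|\le1+o(1)$. By (\ref{eq:innov}), (P4) holds with $v=\sum_jb_jf_j$. Split round $j$ into $J=\lceil\log n\rceil$ steps by writing $\hat g_j=J^{-1/2}\sum_ig_{j,i}$ and $\hat h_j=J^{-1/2}\sum_ih_{j,i}$, with coefficients $a_j/\sqrt J$ and $b_j/\sqrt J$. The added Gaussian components are independent of $x$, so (P1) holds up to $o_{\mP}(1)$.

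Throughout round $j$, use the predictors $\sum_{i\le j}a_ie_i$ and $\sum_{i\le j}b_if_i$, and end with $(x,v)$. These predictors are known before the round starts, and they satisfy (P2) and (P3) up to $o(1)$. Lemma \ref{lem:coarse} gives Theorem \ref{thm:main}(b).\qed

\subsection{Practical implementation of a plan}\label{sec:impl}

Take a $K$-step plan at level $\xi$ and let $\tau=2/K$. By Gram--Schmidt, choose orthonormal $e_k$ and orthonormal $f_k$, determined at step $k$, with $x_k\in\spn(e_{\le k})$ and $v_k\in\spn(f_{\le k})$.

Restrict the success event so that the numbers $e_k^Tx$ and $f_k^Tv$ lie in fixed intervals of length $1/n$, with probability $n^{-O(K)}$. Fix a seed and steer into this event. After passing to a subsequence and changing signs, these numbers converge to constants $\hat a_k,\hat b_k\ge0$. The squared distance of $x$ from $\spn(e_{\le k})$ is at most $\|x-x_k\|^2$. So (P2) gives $\hat A_k\le A_k$, and likewise (P3) gives $\hat B_k\le B_k$.

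Let $R$ and $R'$ be given by Lemma \ref{lem:delay} for $(a,\hat a)$ and $(b,\hat b)$. The algorithm draws private Gaussian vectors $\tilde g_k,\tilde h_k$ and feeds the plan with
\begin{equation}\label{eq:feed}
g=R\hat g+(I-RR^T)^{1/2}\tilde g,\qquad h=R'\hat h+(I-R'R'^T)^{1/2}\tilde h,
\end{equation}
where the matrices act on the step index. By strict triangularity, $(g_k,h_k)$ is available before round $k$. The algorithm computes $(e_k,f_k)$, queries this pair, and obtains $(\hat g_k,\hat h_k)$ from Lemma \ref{lem:innov}. After $K$ rounds it outputs $x$.

The vectors (\ref{eq:feed}) are independent Gaussians, so the plan succeeds with probability tending to one. The residual $\hat h-R'^Th$ is independent of $(g,h)$, and hence of $x$. By (P1), $\hat h_j^Tx=(R'^Tb)_j+o_{\mP}(1)$. Therefore
\begin{align*}
\Big\|\sum_j(\hat h_j^Tx)f_j-v\Big\|&=\|R'^Tb-\hat b\|+o_{\mP}(1)\le\sqrt\tau+o_{\mP}(1),\\
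\Big\|\sum_j\hat a_j\hat g_j-\sum_ka_kg_k\Big\|^2&=\alpha(2-2a^TR\hat a)+o_{\mP}(1)\le2\alpha\tau+o_{\mP}(1).
\end{align*}
By (\ref{eq:innov}), $Gx$ is within $C_\alpha/\sqrt K+o_{\mP}(1)$ of $\sum_ka_kg_k+v$. Now (P4) gives Theorem \ref{thm:main}(c).\qed

\subsection{Algorithmic implications discussion}

Because the objective is arbitrary, Theorem \ref{thm:main} also controls laws. Let $W_1$ be the Wasserstein distance for the metric $\|x-x'\|+\|z-z'\|$.

\begin{corollary}\label{cor:law}
Let $\cA$ be a Lipschitz algorithm with $\|\cA\|\le1$ and $\|\cA\|\to1$ in probability. For every $K$ there is a $K$-round algorithm whose output $x$ satisfies
\[
\limsup_{n\to\infty}W_1\big({\rm Law}(\cA,G\cA),{\rm Law}(x,Gx)\big)\le C_\alpha/\sqrt K.
\]
\end{corollary}
\begin{proof}
The laws of $(x,Gx)$ for $K$-round algorithms with outputs in $\mS^n$ form a convex set. Suppose that, along a subsequence, ${\rm Law}(\cA,G\cA)$ is at distance more than $d>C_\alpha/\sqrt K$ from this set. Hahn--Banach separation and Kantorovich duality give $1$-Lipschitz functions $L$, with $L(0,0)=0$, such that $\mE L(x,Gx)\ge\mE L(\cA,G\cA)+d$ for all these algorithms.

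All the values of $L$ here are bounded by $1+\|G\|_{op}$. We may assume $\mE L(\cA,G\cA)\to\xi$. By Cantelli's inequality, $\cA$ reaches every level above $\xi$ on $\cX=\mS^n$. Parts (a) and (c) of the theorem, with uniform integrability, give $d\le C_\alpha/\sqrt K$. This is a contradiction.
\end{proof}

The inequality $\xi_{\rm alg}\le\xi_{\rm Lip}$ can be strict, so Theorem \ref{thm:main} does not determine $\xi_{\rm Lip}$ on every set. For example, let $\cX$ consist of exponentially many $\frac12$-separated points, and let $L=-y^Tz$ for a fixed unit vector $y$. By concentration, a Lipschitz map that is likely to land near $\cX$ stays near a single point of it. So $\xi_{\rm Lip}=0$. One product $G^Ty$ reaches minus the Gaussian width of $\cX$, which is bounded away from zero by Sudakov's inequality.

\section{Parametric fl RDT on arbitrary sets}

From now on $L$ has the form (\ref{eq:minmax}). Let $1=\bt_1\ge\dots\ge\bt_{r+1}=0$, let $\bc_2,\dots,\bc_r\ge0$, and let $\bc_{r+1}=0$. For a Lipschitz function $F$ and a Gaussian vector $\zeta$, put $F_1=F$ and
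\[
F_k(z)=\frac1{n\bc_k}\log\mE\exp\Big(n\bc_kF_{k-1}\big(z+\sqrt{\bt_{k-1}-\bt_k}\,\zeta\big)\Big),\qquad\Phi(F;\bt,\bc)=F_{r+1}(0).
\]
A level with $\bc_k=0$ is a plain expectation. With $S(h)=\max_{x\in\cX}h^Tx$, the fl random dual of \cite[Theorem 1, $s=-1$]{Sto25} is, in our normalization,
\begin{equation}\label{eq:psi}
\psi_{rd}(\bp,\bq,\bc)=\frac12\sum_{k=2}^{r+1}(\bp_{k-1}\bq_{k-1}-\bp_k\bq_k)\bc_k-\Phi(S;\bq,\bc)-\Phi(-L;\bp,\bc).
\end{equation}
The parameters may depend on $n$. We call them \emph{stationary} if $\bp$ is strictly decreasing, $\max_k\bc_k$ is bounded in $n$, and
\[
\bc_k\ne\bc_{k+1},\qquad\frac{\partial\psi_{rd}}{\partial\bp_k}=0\qquad(2\le k\le r).
\]
Levels with equal neighboring $\bc$ can be merged. No order is imposed on $\bc$, and the stationarity equations in $\bq$ and $\bc$ are not needed.

\subsection{General $r$-th level of lifting -- a valid bound}

\begin{theorem}\label{thm:valid}
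For any compact $\cX\subseteq\mS^n$, any objective (\ref{eq:minmax}), and any stationary parameters,
\[
\xi_{\rm alg}\ge\liminf_{n\to\infty}\psi_{rd}(\bp,\bq,\bc).
\]
\end{theorem}

The proof uses the conditions of a plan only in expectation. For fixed $a,b\in\mR_+^K$ with $\|a\|=1$, call a sequence of strategies a \emph{mean plan} if, for all $k$,
\[
\mE h_k^Tx\to b_k,\qquad\mE\|x-x_k\|^2\le A_k+o(1),\qquad\mE\|v-v_k\|^2\le B_k+o(1).
\]

\begin{lemma}\label{lem:mean}
For stationary parameters and any mean plan with $\max_kb_k^2\le\tau$,
\[
\textstyle\mE L\big(\sum_ka_kg_k+v\big)\ge\psi_{rd}(\bp,\bq,\bc)-\sqrt\tau-o(1).
\]
\end{lemma}
\begin{proof}
We use the standard control representation \cite{BD98,Leh13,AC15}. Let $\Gamma$ be a Brownian motion with covariance $I/n$, and let $c_\bt(s)=\bc_k$ on $(\bt_k,\bt_{k-1}]$. For every square integrable control $u$, adapted to a filtration in which $\Gamma$ is Brownian,
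\begin{equation}\label{eq:control}
\Phi(F;\bt,\bc)\ge\mE\Big[F(\Xi)-\frac12\int_0^1c_\bt\|u_s\|^2ds\Big],\qquad\Xi=\Gamma_1+\int_0^1c_\bt u_s\,ds.
\end{equation}
Equality holds for a control adapted to $\Gamma$. For that control, $\Xi$ has a density and $u_s=\mE[\nabla F(\Xi)\mid\Gamma_{\le s}]$.

\emph{Meaning of stationarity.} Take the optimal control for $F=-L$ and $\bt=\bp$. Then $y=\nabla L(\Xi)\in\cY$ is the maximizer in (\ref{eq:minmax}). Let $y_s=\mE[y\mid\Gamma_{\le s}]$ and $Q(s)=\mE\|y_s\|^2$. The function $Q$ is continuous and nondecreasing, with $Q(1)=1$. Substituting $u_s=-y_s$ gives a martingale formula of the kind used in \cite{Mou23}:
\begin{equation}\label{eq:row}
-\Phi(-L;\bp,\bc)=\mE[y^T\Gamma_1+f(y)]-\frac12\int_0^1c_\bp Q\,ds.
\end{equation}
If $\bp$ is changed and $y$ is kept, (\ref{eq:row}) holds with ``$\ge$''. To see this, take the new optimal control, bound $L(\Xi)$ below by $y^T\Xi+f(y)$, and use $y_s^Tu_s+\frac12\|u_s\|^2\ge-\frac12\|y_s\|^2$. The two sides therefore have equal $\bp$-derivatives at the given point, and
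\[
\frac{\partial\psi_{rd}}{\partial\bp_k}=\frac12(\bc_k-\bc_{k+1})\big(Q(\bp_k)-\bq_k\big).
\]
So $\bq_k=Q(\bp_k)$ for $1\le k\le r$. In particular, the first term of (\ref{eq:psi}) equals $\frac12\int_0^1c_\bp\,d(sQ(s))$.

\emph{Rows.} Let $t_k=1-A_k$, and embed the plan so that $\Gamma_{t_k}-\Gamma_{t_{k-1}}=a_kg_k$. Condition on the seed, on $\Gamma_{\le t_k}$, and on $(g_j,h_j)_{j\le k}$, for $k=1,\dots,K$. Let $\lambda_k$ and $\beta_k$ be the $L^2$ norms of the resulting martingale increments of $y$ and $v$, with the first increments taken from zero. Then $\sum_{j\le k}\lambda_j^2=Q(t_k)$ for $k\ge1$, and $\sum_{j>k}\beta_j^2\le B_k+o(1)$ for $k\ge0$. By Cauchy--Schwarz and (\ref{eq:row}),
\begin{equation}\label{eq:rowbd}
\mE L(\Gamma_1+v)\ge\mE[y^T(\Gamma_1+v)+f(y)]\ge-\Phi(-L;\bp,\bc)+\frac12\int_0^1c_\bp Q\,ds-\lambda^T\beta.
\end{equation}

\emph{Columns.} It suffices to treat subsequences on which $\beta$ converges. Apply Lemma \ref{lem:delay} to $b$ and this limit, and realize $h$ as in (\ref{eq:feed}). Then $x_k$ is determined by $\hat h_{<k}$ and by variables independent of $\hat h$. Also $\mE\hat h_k^Tx=(R'^Tb)_k+o(1)$.

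Let $H$ be a Brownian motion in $\mR^n$ whose increments over consecutive intervals of lengths $\lambda_k^2$ are $\lambda_k\hat h_k$. The control equal to $x_k$ on the $k$-th interval is adapted. In (\ref{eq:control}), use $S(\Xi)\ge x^T\Xi$ and
\[
\mE\big[x^Tx_k-\tfrac12\|x_k\|^2\big]=\tfrac12\big(1-\mE\|x-x_k\|^2\big)\ge\tfrac12t_k-o(1).
\]
Since $\bq_j=Q(\bp_j)$, the integral of $c_\bq$ over the $k$-th interval is $\int_{t_{k-1}}^{t_k}c_\bp\,dQ$. As $\bc$ is bounded and nonnegative and $\|\lambda\|=1$, we obtain
\begin{equation}\label{eq:colbd}
\Phi(S;\bq,\bc)\ge\lambda^T\beta-\sqrt\tau+\frac12\int_0^1c_\bp\,s\,dQ(s)-o(1).
\end{equation}
Adding (\ref{eq:rowbd}) and (\ref{eq:colbd}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
Take a $K$-step plan at level $\xi$, and project all $x_k$ and $v_k$ on the ball of radius $3$. Since $\|b\|\le1$, this changes nothing with probability tending to one. By uniform integrability, we obtain a mean plan with $\mE L\le\xi+o(1)$. Lemma \ref{lem:mean} gives $\xi_K\ge\liminf\psi_{rd}-\sqrt{2/K}$. Let $K\to\infty$ and use Theorem \ref{thm:main}.
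\end{proof}

In this proof $\bc$ is a multiplier for the predictability conditions (P2). A multiplier needs a sign but no order, which explains why the order can be dropped.

\subsection{A computational gap missed on every level of lifting}

A multiplier enforces a condition only on average, while an algorithm must meet it on typical inputs. A mixture of two failing strategies can therefore look successful to the functional.

\begin{theorem}\label{thm:gap}
Let $L(z)=\|z\|$, that is, $\cY=\mS^m$ and $f=0$. For every sufficiently small $\alpha>0$ there are compact sets $\cX\subseteq\mS^n$ such that:
\begin{enumerate}
\item[(a)] with probability tending to one, some $x\in\cX$ has $Gx=0$;
\item[(b)] $\xi_{\rm alg}>0$;
\item[(c)] $\limsup_n\psi_{rd}(\bp,\bq,\bc)\le0$ for all stationary parameters, on every level $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\theta=\sqrt{2\alpha}$, $\rho=2\theta^3$, $t=\alpha^2$ and $\varepsilon=\sqrt{\alpha t}/4$. Take $\alpha$ so small that $\theta<1/4$, which gives $\rho<\alpha$, and that the binary entropy in nats satisfies $\mathrm H(4t)\le\alpha/128$. Fix a unit vector $e$ and let $\cX=\cX_1\cup\cX_2$, where
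\[
\cX_1=\{x\in\mS^n:e^Tx=\sqrt{1-\rho}\},\qquad\cX_2=\{x\in\mS^n:\dist(x,\mB^n)\le\varepsilon\}.
\]

(a) By \cite{ALS21}, if $\alpha<-\log2/\log\mP(|N(0,1)|\le\kappa)$, then with probability tending to one some $\sigma\in\mB^n$ has $\|G\sigma\|_\infty\le\kappa/\sqrt n$. For small $\alpha$ this applies with $\kappa=\alpha^2$. With probability tending to one, all $m$ singular values of $G$ exceed $1/2$. The normalized projection of $\sigma$ on $\ker G$ is then within $4\alpha^{5/2}+o(1)<\varepsilon$ of $\sigma$.

(b) Take $K\ge4/t$ and a $K$-step plan at level $\xi$. The sum $\sum_{j>k}a_jg_j$ is independent of everything known at step $k$. So (P3) and (P4) give
\begin{equation}\label{eq:need}
\sqrt{B_k}\ge\sqrt{\alpha A_k}-\xi.
\end{equation}
By (P1), $\sqrt{B_k}=h_*^Tx+o_{\mP}(1)$, where $h_*$ is a fixed unit combination of $h_{k+1},\dots,h_K$. It is Gaussian and independent of $x_k$. Along a subsequence, $x$ lies in one of the two pieces with probability at least $1/2$.

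For $\cX_1$, take $k=0$. Then $h_*^Tx\le\sqrt\rho+o_{\mP}(1)$, and (\ref{eq:need}) gives $\xi\ge\sqrt\alpha-\sqrt\rho$.

For $\cX_2$, take $k$ with $t/2\le A_k\le t$. By (P2), $x$ is within $\varepsilon$ of a vertex that is within $2\sqrt t$ of $x_k$. Any two such vertices differ in at most $4tn$ coordinates, so there are at most $e^{n\mathrm H(4t)}$ of them. A union bound gives
\[
h_*^Tx\le2\sqrt t\sqrt{2\mathrm H(4t)}+\varepsilon+o_{\mP}(1)\le\tfrac12\sqrt{\alpha t}+o_{\mP}(1).
\]
Now (\ref{eq:need}) gives $\xi\ge\sqrt{\alpha t}/5$. In both cases $\xi$ is bounded below by a positive constant, so $\xi_{\rm alg}\ge\xi_K>0$.

(c) For large $K$ let $a_k=1/\sqrt K$, $b_k=\sqrt{\alpha/K}$ and $v_k=-\sum_{j\le k}a_jg_j$. The objective is then zero, and $\mE\|v-v_k\|^2\to B_k$. We complete this to a mean plan. Let $k_1=\lceil(1-2\theta)K\rceil$. Let $h'$ and $h''$ be the normalized sums of the $h_k$ over $k\le k_1$ and over $k>k_1$. The seed consists of a Gaussian vector $\tilde h$ and a coin.

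With probability $\theta$, take $x={\rm sign}(s_1h'+\sqrt{1-s_1^2}\,\tilde h)/\sqrt n\in\cX_2$. Otherwise take the point of $\cX_1$ nearest to
\[
\sqrt{1-\rho}\,e+\sqrt\rho\,\Big(s_2h''+\sqrt{1-s_2^2}\,\tilde h\Big),
\]
which differs from this vector by $o(1)$ in $L^2$. The conditions $\mE h_k^Tx\to b_k$ hold for
\[
s_1=\frac{\sqrt{\alpha k_1/K}}{\theta\sqrt{2/\pi}}\le\frac{\sqrt\pi}2<1,\qquad s_2=\frac{\sqrt{\alpha(K-k_1)/K}}{(1-\theta)\sqrt\rho}\le\frac1{\sqrt2(1-\theta)}<1.
\]
Let $x_k$ be the conditional mean of $x$ at step $k$. For $0<k<k_1$,
\[
\mE\|x-x_k\|^2\le\theta+\rho\le2\theta\le A_k.
\]
For $k\ge k_1$ the vertex is already known. Since $K-k_1\ge\theta K$ for large $K$,
\[
\mE\|x-x_k\|^2\le\rho\,\frac{K-k}{K-k_1}+o(1)\le A_k+o(1).
\]
This is a mean plan, so Lemma \ref{lem:mean} gives $\limsup\psi_{rd}\le\sqrt{\alpha/K}$. Let $K\to\infty$.
\end{proof}

\section{Conclusion}

We studied Lipschitz objectives of a Gaussian matrix over arbitrary subsets of the sphere. Adding predictability conditions to Gordon's auxiliary problem gives exactly the best value of Lipschitz and bounded-round algorithms taken together. In particular, no algorithm with Lipschitz constant $n^{o(1)}$ outperforms $K$ rounds of matrix--vector products by more than $C_\alpha/\sqrt K$.

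For min--max objectives and bounded $\bc$, the parametric recipe of \cite{Sto25} is generic as a bound on these algorithms, and it is not generic as an exact formula. We have not characterized the sets on which it is exact. We have also not treated the further limit $\bc_2\to\infty$ used for the ABP tables in \cite{Sto25}. It remains open for which non-product sets an optimal plan can be evaluated in polynomial time.

\end{document}
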